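# Recovering a Random Signed Digraph from Its Unlabeled Limit Edge States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the signed agreement protocol, the edge states of a structurally unbalanced network with a leader generally converge to nonzero values. We ask how much of the network these values retain. We consider a random unweighted, digon sign-symmetric digraph with $N$ agents and mean in-degree $d$, where $d/\log N\to\infty$. It has a fixed number of root leaders with rationally independent states; one leader with a nonzero state is enough. We prove that, with probability tending to one, the unordered list of the exact magnitudes of the limit edge states determines the network among all unweighted signed digraphs with at most $N$ nodes, up to relabeling and gauge transformation. The list does not say which agents an entry belongs to, yet it fixes every edge, sign and direction. For one leader with a rational state and $N^{\epsilon}\le d\le\sqrt N/2$, with $\epsilon>0$ fixed, we give a polynomial-time reconstruction algorithm.

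## I. Introduction

Networks of cooperating and competing agents are commonly modeled by signed graphs. When a signed digraph is structurally balanced and has one leader, the agreement protocol leads to bipartite consensus [2], and all edge states vanish. Without balance, the agents reach only interval bipartite consensus [3], and with several leaders they reach bipartite containment. Sekercioglu, Fontan and Dimarogonas [1] treat these cases together in the edge coordinates of [4]. They prove that the edge states converge exponentially and express the limit through the eigenvectors of the signed edge Laplacian.

We study the inverse of this computation. The limit is a vector with one entry per edge. Suppose that only the magnitudes of its entries are known, in arbitrary order. Do they determine the signed digraph?

Topology identification normally uses measurements of identified agents, as in [5], [6] for signed networks. The steady-state method of Wai, Scaglione and Leshem [7] allows unknown weights, but uses many experiments and a number of stubborn agents proportional to the in-degree. For unlabeled data, the closest results come from distance geometry. Edge lengths determine a sufficiently connected graph when the points are generic [8]. On a line, Connelly, Gortler and Theran [9] reconstruct a 3-connected graph with $M$ edges in polynomial time when its points are independent random integers with $M^2$ bits. These results do not apply to an equilibrium, which is not generic. With one leader at state $1$, it consists of rational numbers with $O(N\log N)$ bits, all fixed by the graph itself.

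We make three contributions, for random unweighted signed digraphs with $d/\log N\to\infty$, root leaders with rationally independent states, and exact data.

1. We describe the short integer relations among the limit states (Lemma 6).
2. We prove that the unlabeled list determines the digraph, with its signs and directions, among all digraphs with at most $N$ nodes (Theorem 1). This covers sparse networks as well as the uniform distribution.
3. For one leader with a rational state, we give a reconstruction algorithm (Theorem 2). It finds the edges and signs in polynomial time when $d\ge N^\epsilon$, and also the directions when $d\le\sqrt N/2$.

On the technical side, we show that the integer relations among the limit states are combinations of rows of the Laplacian with bounded denominators. This is a statement about cokernels of random integer matrices. Nguyen and Wood [10] determine such cokernels for i.i.d. matrices and unsigned digraph Laplacians of density at least $N^{-1+\epsilon}$; see also [11]. Our matrix is different and may be sparser, so we give a direct proof. It borrows from [10] the division into small, medium and large primes, and the idea of listing the large primes that divide one minor. It also uses the swapping method of [12], [13] and the level sets of [14]. A rigidity argument then turns this arithmetic information into uniqueness of the graph. The algorithm follows [9] in recovering the cycle space from integer relations, and [15] in solving subset-sum problems by lattice reduction.

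## II. Preliminaries

*Notation:* $|\cdot|$ is the absolute value, Euclidean norm, spectral norm or cardinality, and $|\cdot|_1$ is the $\ell_1$ norm. $\|t\|$ is the distance from $t$ to $\mathbb Z$, and $\mathbf 1_v$ is a coordinate vector. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We always take $N$ large.

An unweighted signed digraph $\mathcal G$ with $N$ nodes and $M$ edges has an adjacency matrix $A=[a_{vu}]$ with entries in $\{0,\pm1\}$ and zero diagonal. Here $a_{vu}\neq0$ means that there is an edge $u\to v$. The digraph is *digon sign-symmetric* if $a_{uv}a_{vu}\ge0$ for all $u,v$. A *root* is a node without incoming edges. We write $\deg v$ for the in-degree plus the out-degree of $v$. Distances and neighborhoods ignore directions.

The signed Laplacian $L_s$ is the diagonal matrix of in-degrees minus $A$. The incidence matrix $E$ has the column $\pm(\mathbf 1_v-a_{vu}\mathbf 1_u)$ for the edge $u\to v$; the signs of the columns will not matter. Thus
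$$EE^\top=\operatorname{diag}(\deg)-A-A^\top. \tag{1}$$
For a set $F$ of edges, $E_F$ is the corresponding set of columns. A *gauge transformation* replaces $A$ by $DAD$ and the state $x$ by $Dx$, where $D$ is diagonal with entries $\pm1$. Two signed digraphs are *equivalent* if they differ by a gauge transformation and a relabeling.

We use the following known results.

- **(T1)** (Cauchy–Davenport) If $r$ is prime, the $K$-fold sumset of a nonempty $T\subseteq\mathbb F_r$ has at least $\min\{r,K(|T|-1)+1\}$ elements.
- **(T2)** (Odlyzko; see [10, Lemma 3.1]) Let a random vector over a field have i.i.d. entries with all atoms at most $1-\mu$. It lies in a given subspace of codimension $t$ with probability at most $(1-\mu)^t$.
- **(T3)** [16] For independent uniform signs $\sigma_i$ and $N\times N$ matrices $A_i$, we have $\mathbb P(|\sum\sigma_iA_i|\ge t)\le2N\exp(-t^2/2w)$, where $w=\max\{|\sum A_iA_i^\top|,|\sum A_i^\top A_i|\}$.
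- **(T4)** [17] For each fixed $\eta>0$, a polynomial-time algorithm finds, in an integer lattice of rank $k$, a nonzero vector at most $O(2^{\eta k})$ times longer than the shortest one.

## III. Model and Problem Formulation

As in [1], the agents obey
$$\dot x=-k_1L_sx,\qquad k_1>0, \tag{2}$$
and the edge states are $e=E^\top x$. For an equilibrium $x$ of (2), the *residual list* is the multiset $\{|e_1|,\dots,|e_M|\}$.

**Assumption 1.** Let $0\le p'\le p\le2/7$ and $d:=(p+p')N$, with $d/\log N\to\infty$. Independently, each pair of nodes $\{u,v\}$ carries only the edge $u\to v$ with probability $p$, only $v\to u$ with probability $p$, both with probability $p'$, and neither otherwise. Each linked pair receives one independent uniform sign. Finally, we delete all edges entering a fixed set $\mathcal L$ of $m\ge1$ leaders, where $m$ is constant. The set of followers is $\mathcal F$.

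**Assumption 2.** The states of the leaders are linearly independent over $\mathbb Q$. For $m=1$, this means that the leader's state is nonzero.

**Remark 1.** For $p=p'=2/7$, the digraph before the deletion is uniform among all digon sign-symmetric digraphs. The model also includes digraphs whose directed edges are independent, with any probability up to $1/2$ that satisfies the condition on $d$.

Our objective is to recover $\mathcal G$ from $N$ and the residual list of its limit state. This can only be done up to equivalence, since gauge transformations and relabelings preserve the list. A bound on the number of nodes is also needed, because splitting a root into two roots with the same state preserves the list.

## IV. Integer Relations and Rank Properties

Let $L$ consist of the follower rows of $L_s$, and let $L_{\mathcal F}$ be its square follower block. Let $B$ be $L_{\mathcal F}$ together with the column of one fixed leader, so that $B$ has one more column than rows. An entry is *free* if it comes from a pair that was drawn with a single edge.

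### A. Properties of the random digraph

**Lemma 1.** There is $\kappa>0$ such that, for every sufficiently small $\delta>0$ and some $C_1=C_1(\delta)$, the following hold w.h.p.

(i) All out-degrees, and all in-degrees of followers, are $(1+o(1))d$.

(ii) For each set $S$ of $s\le\delta N$ rows of $B$, at least $\kappa\min\{sd,N\}$ columns have a free entry in $S$. At least that many columns have an odd sum over $S$. The same holds with rows and columns exchanged.

(iii) For each set $R$ of at least $\delta N/2$ rows, all but $C_1N/d$ columns have at least $\delta d/8$ free entries in $R$.

(iv) Each node set $U$ spans at most $(d/N)|U|^2+o(d)|U|$ edges, uniformly in $U$.

(v) $|A|=o(d)$.

(vi) If $d\le\sqrt N$, any two nodes have at most $\log N$ common neighbors.

*Proof.* Items **(i)** and **(vi)** follow from Chernoff's inequality and a union bound.

**(ii)** For columns indexed outside $S$, each of the two events occurs independently, with probability at least a constant times $\min\{sd/N,1\}$. For a suitable $\kappa$, a given $S$ therefore fails with probability at most $2\exp(-\kappa\min\{sd,N\}/4)$. The sum over all $S$ tends to zero if $\delta$ is small.

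**(iii)** Fix $R$ and a set of $\lceil C_1N/d\rceil$ columns. Their number of free entries in $R$ is a sum of independent indicators, one per pair of nodes. Its mean is at least $(1-o(1))\delta d/4$ per column, since $pN\ge d/2$. It falls below $\delta d/8$ per column with probability at most $\exp(-C_1\delta N/40)$. For large $C_1$, this outweighs the $4^N$ choices.

**(iv)** By Bernstein's inequality, an excess of $C\sqrt{d\log N}\,|U|$ over the mean has probability at most $N^{-3|U|}$ when $C$ is large.

**(v)** Apply (T3) with one term per linked pair. By (i), $w\le2d$. ∎

Items (i) and (v) give
$$z^\top L_{\mathcal F}z\ge\tfrac d2|z|^2\quad\text{for all } z. \tag{3}$$
Hence $B$ has full row rank over $\mathbb Q$, and (2) converges to the unique equilibrium $x$ with the given leader states.

In Lemmata 2–5 we condition on the edges, assumed to satisfy (i)–(iv), and on the signs of the pairs drawn with two edges. The free entries are then independent uniform signs, and all other entries of $B$ are fixed.

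### B. Null vectors modulo a prime

**Lemma 2.** If $\delta$ is small enough, then w.h.p., for every prime $r$, every nonzero left or right null vector of $B$ modulo $r$ has more than $\delta N$ nonzero entries.

*Proof.* We treat left null vectors; the other case is symmetric. For $r=2$, use Lemma 1(ii). That item also shows that each set $S$ of $s\le\delta N$ rows has an $s\times s$ minor with odd determinant. Fix its columns $J(S)$. This choice does not depend on the signs.

Let $r$ be odd, and let $c$ be a null vector with minimal support $S$, where $s=|S|\le\delta N$. The rows in $S$ have rank $s-1$ modulo $r$, so some set $J'$ of $s-1$ columns determines $c$ up to a scalar. Also, $r$ divides the minor on $S\times J(S)$, which is nonzero and at most $(2N)^s$ in magnitude.

Fix $S$ and $J'$, and reveal the columns in $J(S)\cup J'$. At most $N\log_2(2N)$ candidates for $(r,c)$ remain, up to scaling. Each other column with a free entry in $S$ is orthogonal to a candidate with probability at most $1/2$, independently. The failure probability is thus at most
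$$\sum_{s\le\delta N}\binom Ns\binom N{s-1}N\log_2(2N)\,2^{2s-\kappa\min\{sd,N\}},$$
which tends to zero for small $\delta$. ∎

We now fix $\delta$. Given an integer $K\ge8$, put $\mu=1/(40K^2)$. A *lazy vector* on a set $I$ vanishes outside $I$. Its entries on $I$ are independent, and equal $1$, $-1$, $0$ with probabilities $\mu/2$, $\mu/2$, $1-\mu$.

**Lemma 3.** Let $r$ be an odd prime and let $c_1,\dots,c_s\in\mathbb F_r$ be nonzero. Let $\rho$ be the largest atom of $\sum\pm c_v$, with independent uniform signs. If $\rho\ge4\max\{1/r,\exp(-s/(16K^2))\}$, then a lazy vector $Y$ on $\{1,\dots,s\}$ satisfies $\mathbb P(Y^\top c=0)\ge K\rho/2$.

*Proof.* Put $f(t)=\sum_v\|tc_v/r\|^2$, with $t$ uniform in $\mathbb F_r$. We use Fourier inversion and the inequalities $|\cos\pi z|\le\exp(-\|z\|^2)$ and $1-\mu+\mu\cos2\pi z\ge\exp(-\|z\|^2/K^2)$. They give
$$\rho\le\mathbb E\exp(-f),\qquad \mathbb P(Y^\top c=0)\ge\mathbb E\exp(-f/K^2).$$
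Let $T(\lambda)=\{t:f(t)\le\lambda\}$. Since $\sqrt f$ is subadditive, $T(K^2\lambda)$ contains the $K$-fold sumset of $T(\lambda)$. Since $\mathbb Ef>s/16$, we have $T(K^2\lambda)\ne\mathbb F_r$ for $\lambda\le\lambda_0:=s/(16K^2)$. For these $\lambda$, (T1) gives $|T(\lambda)|\le|T(K^2\lambda)|/K+1$. Integrating against $\exp(-\lambda)\,d\lambda/r$ yields
$$\rho\le\mathbb P(Y^\top c=0)/K+1/r+\exp(-\lambda_0),$$
and the claim follows. ∎

Let $S_u$ be the set of rows in which column $u$ has a free entry. For $c\in\mathbb F_r^{\mathcal F}$, let $\rho_u(c)$ be the largest atom of $\sum_{v\in S_u}\pm c_v$. For fixed $c$, column $u$ is orthogonal to $c$ with probability at most $\rho_u(c)$. Put $C_2=C_1+8/\delta$ and $\tau_r=\max\{4/r,\exp(-\gamma d)\}$, where $\gamma$ is the constant of the next lemma. We call $c$ *spread* if $\rho_u(c)\le\tau_r$ for all but $C_2N/d$ columns.

**Lemma 4.** There is $\gamma>0$ such that the following holds w.h.p. for every odd prime $r$. A vector $c\in\mathbb F_r^{\mathcal F}$ with at least $\delta N$ nonzero entries is spread in each of these cases:

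(a) $c$ is a left null vector of $B$ modulo $r$ with minimal support;

(b) $r\le\exp(2\gamma d)$, $B$ has full row rank modulo $r$, and $c$ is orthogonal to all columns outside a set $W$ with $|W|\le N/d$.

*Proof.* Set $\gamma=\min\{1/C_2,\delta/(640K^2)\}$, with $K$ chosen at the end. For each outcome of the signs that satisfies (3) and violates the lemma, fix a violating $r$, $c$ and $W$. Take $W=\emptyset$ in case (a), and let $R=\operatorname{supp}c$.

*Selecting columns.* Scan the columns in nonincreasing order of $\rho_u(c)$, starting with $R'=R$. If $I_u:=S_u\cap R'$ has at least $\delta d/8$ elements, select $u$ and remove $I_u$ from $R'$. Stop when $|R'|\le|R|/2$.

At most $8N/(\delta d)$ columns are selected. At most $C_1N/d$ are skipped, by Lemma 1(iii) applied to the last $R'$ larger than $|R|/2$. So the scan stops within $C_2N/d$ steps, and the last value $\rho$ it meets exceeds $\tau_r$.

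Classify the outcomes by the case, the set $R$, the ordered list of selected columns, and the power of two $\rho_0$ with $\rho_0/2<\rho\le\rho_0$. There are $2^{N+o(N)}$ classes. Fix one, and let $P$ be its probability.

*Lower bound.* For each selected $u$, draw $\lfloor|I_u|/2\rfloor$ lazy vectors on $S_u\cap R$, independently of each other and of $B$. Their total number $g$ is at least $\delta N/5$.

Fix an outcome in the class. By Lemma 3, each lazy vector is orthogonal to $c$ with probability at least $K\rho/2$. By (T2), its restriction to $I_u$ lies in the span of the earlier restrictions for the same $u$ with probability at most
$$(1-\mu)^{|I_u|/2}\le\exp(-\gamma d)\le K\rho/4.$$
Vectors drawn for earlier columns vanish on $I_u$. Hence, with joint probability at least $P(K\rho_0/8)^g$, the outcome is in the class and all $g$ vectors are orthogonal to $c$ and linearly independent modulo $r$.

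*Upper bound.* Suppose this joint event occurs, and restrict all vectors to $R$. Extend the lazy vectors, using columns outside $W$, to a basis of the span modulo $r$ of the lazy vectors and all those columns. This span is orthogonal to $c$, so at most $|R|-1-g$ columns are used.

- In case (a), the basis has $|R|-1$ elements and determines $c$ up to a scalar. By (3), one more column completes it to an integer matrix that is nonsingular over $\mathbb Q$. Its determinant is divisible by $r$ and is at most $(2N)^N$ in magnitude.
- In case (b), there are at most $4^N$ choices of $(r,W)$. The orthogonal complement of the basis has dimension at most $N/d$, and so has at most $2^N$ elements.

In both cases, fix the columns used and reveal them together with the lazy vectors. Including the choice of those columns, at most $C^N$ candidates for $(r,W,c)$ remain, up to scaling, where $C$ is an absolute constant. Discard any candidate for which more than $C_2N/d$ columns have $\rho_u(c)>\rho_0$.

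At least $g-N/d$ columns outside $W$ are unrevealed. They are all orthogonal to a remaining candidate with probability at most
$$\rho_0^{\,g-(C_2+1)N/d}\le\rho_0^{\,g}\exp(2N).$$
Comparing the two bounds gives $P\le(C\exp 2)^N(8/K)^{\delta N/5}$. For large $K$, the sum over all classes tends to zero. ∎

### C. Integer relations among the limit states

**Lemma 5.** For every $\epsilon>0$ there is an integer $Q\ge1$ such that, with probability at least $1-\epsilon-o(1)$,
$$c\text{ rational and }B^\top c\text{ integral}\ \Longrightarrow\ Qc\text{ integral}. \tag{4}$$

*Proof.* Let $Q=\prod_{r\le r_0}r^j$, the product being over primes, with $r_0\ge2$ and $j$ to be chosen. If (4) fails, then one of two things happens. Either $B$ has a nonzero left null vector modulo a prime $r>r_0$, or, for a prime $r\le r_0$, it has a left null vector modulo $r^j$ that is nonzero modulo $r$.

For any matrix that has such vectors, call *distinguished* the one of smallest support, with ties broken by a fixed order. It depends only on the span of the columns. We intersect each event below with (3) and the conclusions of Lemmata 2 and 4.

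Let $y$ be a primitive integer vector with $By=0$. If $r\nmid y_u$, deleting column $u$ preserves the column span modulo every power of $r$. By Lemma 2, more than $\delta N$ indices $u$ have this property.

**Small primes, $r\le r_0$.** Consider the following event for a column $u$. The matrix without column $u$ has a distinguished vector $c$ modulo $r^j$, this vector has at least $\delta d/8$ unit entries in $S_u$, and column $u$ is orthogonal to it. Conditioning on the other columns and using Fourier inversion, we bound its probability by
$$2r^{-j}+\cos(\pi r^{-j})^{\delta d/8}=2r^{-j}+o(1).$$
If (4) fails at $r$, the event occurs for at least $\delta N/2$ columns, by Lemmata 2 and 1(iii). By Markov's inequality, the small primes contribute at most $4r_02^{-j}/\delta+o(1)$.

**Medium primes, $r_0<r\le N^4$.** Here $\tau_r=4/r$. If $B$ has a nonzero left null vector modulo $r$, its right null space has dimension at least two. Choose $u$ in the support of a nonzero right null vector. Then choose $u'$ in the support of a nonzero right null vector that vanishes at $u$. Deleting both columns preserves the column span, and hence the distinguished vector $c$.

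By Lemmata 2 and 4(a), at least $(\delta N/2)^2$ such ordered pairs also satisfy $\rho_u(c),\rho_{u'}(c)\le\tau_r$. For a fixed pair, $c$ is a function of the other columns. So the probability that these two inequalities hold and both columns are orthogonal to $c$ is at most $\tau_r^2$. By Markov's inequality, $r$ contributes at most $64/(\delta r)^2$. The sum over $r>r_0$ is at most $64/(\delta^2r_0)$.

**Large primes, $r>N^4$.** Here $\tau_r\le4N^{-4}$. By Lemmata 2 and 4(a), we may choose $u$ with $r\nmid y_u$ and $\rho_u(c)\le\tau_r$, where $c$ is the distinguished vector. The square matrix without column $u$ is nonsingular over $\mathbb Q$, because $y_u\ne0$, and it is singular modulo $r$.

For fixed $u$, that matrix leaves at most $N\log_2(2N)$ possible primes and determines $c$ for each of them. Summing over $u$, all large primes together contribute at most $N^2\log_2(2N)\cdot4N^{-4}=o(1)$.

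It remains to choose $r_0$ large, and then $j$ large. ∎

A *relation* is a vector $a\in\mathbb Z^N$ with $a^\top x=0$. Let $L_v$ be row $v$ of $L_s$, written as a column. It is a relation, and it is zero when $v$ is a leader.

**Lemma 6.** Suppose that Assumption 2, the conclusions of Lemmata 1 and 4, and (4) hold, with $Q$ fixed.

(i) Every nonzero relation $a$ satisfies $|a|\ge d/(2Q)$.

(ii) Let $a$ be a relation whose entries outside $v$ are in $\{0,\pm1\}$, and let $a_v=\sum_{u\ne v}|a_u|\le3d$. Then $a=0$ or $a=L_v$.

(iii) Let $d\le\sqrt N/2$, and let $W$ consist of $v$ and its neighbors. Every relation supported on $W$ with $|a|\le\exp(\gamma d/2)$ is a multiple of $L_v$.

*Proof.* Put $c=L_{\mathcal F}^{-\top}a_{\mathcal F}$. The rational vector $a-L^\top c$ is supported on the leaders and is orthogonal to $x$. By Assumption 2, it is zero. By (4) and (3), the vector $z=Qc$ is integral and satisfies
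$$L^\top z=Qa,\qquad |z|\le2Q|a_{\mathcal F}|/d. \tag{5}$$
Let $z'$ be $z$ with its entry at $v$, if there is one, set to zero.

**(i)** If $a\ne0$, then $|z|\ge1$, and (5) applies.

**(ii)** If $v$ is a leader, then $|a_{\mathcal F}|\le\sqrt{3d}$, so $z=0$. Otherwise $|a|\le4d$, so $|z_v|\le8Q$. Outside $v$, the entries of $L^\top z'=Qa-z_vL_v$ are then at most $9Q$ in magnitude. Since $z'$ is integral, (3) gives
$$\tfrac d2|z'|^2\le9Q|z'|_1\le9Q|z'|^2.$$
Thus $z'=0$ and $a$ is a multiple of $L_v$. The conditions on the entries of $a$ force the factor to be $0$ or $1$.

**(iii)** Suppose $z'\ne0$, and divide it by the greatest common divisor of its entries. It is orthogonal to every column outside $W$, and $|W|\le3d\le N/d$. Let $S$ be the set of its odd entries. Then $S\ne\emptyset$, $v\notin S$, and every column outside $W$ has an even sum over $S$.

Lemma 1(ii) excludes $3/\kappa<|S|\le\delta N$. If $|S|\le3/\kappa$, take $w\in S$. By Lemma 1(i) and (vi), $w$ has an in-neighbor in $\mathcal F\setminus(W\cup S)$ adjacent to no other node of $S$. That column has an odd sum over $S$. Therefore $|S|>\delta N$.

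Choose a prime $r$ between $4\exp(\gamma d)$ and $8\exp(\gamma d)$. Since $r\nmid Q$, (4) shows that $B$ has full row rank modulo $r$. By (5), $2|z'|_1+1<\exp(\gamma d)$. So reduction modulo $r$ preserves the support of $z'$, and every column satisfies
$$\rho_u(z')\ge(2|z'|_1+1)^{-1}>\tau_r.$$
This contradicts Lemma 4(b). ∎

### D. Rank properties of the incidence matrix

Let $\operatorname{wt}(y)$ be the number of nonzero entries of $E^\top y$.

**Lemma 7.** The conclusions of Lemma 1 imply the following.

(i) $\operatorname{wt}(y)\ge d|\operatorname{supp}y|/5$. In particular, $\operatorname{rank}E=N$.

(ii) If $y_v\ne0$, then $\operatorname{wt}(y)\ge\deg v$, with equality only if $\operatorname{supp}y=\{v\}$.

(iii) If $\operatorname{rank}E_F\le N-t$, then at least $dt/5$ edges lie outside $F$.

(iv) If $\operatorname{rank}E_F\le k$, then $|F|\le(d/N)k^2+o(d)k$.

*Proof.* **(i)** Let $s$ be the sign vector of $y$. Each zero entry of $E^\top y$ is a zero entry of $E^\top s$. By (1) and Lemma 1(i), (v), we get $4\operatorname{wt}(y)\ge|E^\top s|^2\ge(1-o(1))d|s|^2$.

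**(ii)** If the support has at least $11$ nodes, apply (i). If it has between $2$ and $10$ nodes, at least $\deg v+(1-o(1))d$ edges have exactly one end in it.

**(iii)** The null space of $E_F^\top$ has dimension at least $t$. It therefore contains a vector with at least $t$ nonzero entries, and (i) applies.

**(iv)** Let the components formed by $F$ have $n_i$ nodes and ranks $k_i\ge\max\{1,n_i-1\}$. Then $\sum n_i\le2k$ and $\sum n_i^2\le k^2+3k$. Sum Lemma 1(iv) over the components. ∎

**Lemma 8.** If a connected signed digraph has radius at most $\ell$, the null space of its incidence matrix is spanned by integer vectors $f$ with $|f|_1\le4\ell+2$.

*Proof.* Take a breadth-first spanning tree from a center $o$. Combine each non-tree edge $k$ with the two tree paths from its ends to $o$. This gives an integer vector $f_k$ with $|f_k|_1\le2\ell+1$, whose image under the incidence matrix is $0$ or $\pm2\mathbf 1_o$. The tree columns are independent modulo $\mathbf 1_o$, so every null vector is a combination of the $f_k$. The null space is thus spanned by the $f_k$ with zero image and by suitable vectors $f_k\pm f_l$. ∎

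## V. Uniqueness and Reconstruction

We can now prove the main result. No connectivity, degree or leader structure is imposed on the competing digraph.

**Theorem 1.** Under Assumptions 1 and 2, the following holds w.h.p. Let $\mathcal G'$ be any unweighted signed digraph with at most $N$ nodes. If an equilibrium $x'$ of $\mathcal G'$ has the same residual list as the limit state $x$ of $\mathcal G$, then $\mathcal G'$ is equivalent to $\mathcal G$. The equivalence maps $x'$ to $x$.

*Proof.* Since $\epsilon$ in Lemma 5 is arbitrary, it suffices to argue under the hypotheses of Lemma 6. Add isolated nodes so that $\mathcal G'$ has $N$ nodes. Order the columns of its incidence matrix $E'$, and choose their signs, so that $E'^\top x'=E^\top x$.

*Step 1: subgraphs of small radius.* Let $U$ induce in $\mathcal G'$ a connected subgraph of radius $O(\log N)$, with edge set $F$. By Lemma 8, $\ker E'_F$ is spanned by integer vectors $f$ with $|f|_1=O(\log N)$. For each of them,
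$$(E_Ff)^\top x=(E'_Ff)^\top x'=0.$$
Since $|E_Ff|=O(\log N)=o(d)$, Lemma 6(i) gives $E_Ff=0$. Hence
$$\ker E'_F\subseteq\ker E_F,\qquad\operatorname{rank}E_F\le|U|. \tag{6}$$

*Step 2: $\mathcal G'$ has radius $O(\log N)$.* For any node set $U$, let $h(U)$ be the number of edges it spans in $\mathcal G'$. We partition $U$ by ball growing [18]. Grow a ball in the remaining induced subgraph until the edges leaving it are at most $1\%$ of those inside it. Remove the ball and repeat.

Each growth step after the first multiplies the number of inner edges by at least $1.01$, so every ball has radius $O(\log N)$. If the balls have $n_i$ nodes, then (6) and Lemma 7(iv) give
$$0.99\,h(U)\le(d/N)\,|U|\max_in_i+o(d)|U|. \tag{7}$$

Apply this to the set of all nodes. Since $M=(1+o(1))dN$, some ball has at least $0.98N$ nodes. Let $U_0$ be the set of nodes of $\mathcal G'$ that are no farther from its center than its radius. Let $U_{j+1}$ consist of $U_j$ and its neighbors. Let $t_j=N-|U_j|\le0.02N$, and let $h_j=M-h(U_j)$.

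For $j=O(\log N)$, (6) and Lemma 7(iii) give $h_j\ge dt_j/5$. An edge not spanned by $U_{j+1}$ has both ends outside $U_j$. So (7), applied to the complement of $U_j$, gives
$$h_{j+1}\le dt_j/10\le h_j/2.$$
After $O(\log N)$ steps, $h_j=0$ and hence $t_j=0$.

*Step 3: edges and signs.* We may now apply (6) to all of $\mathcal G'$. Since $\operatorname{rank}E=N$, it follows that $E'=YE$ for an invertible matrix $Y$. Let $y_i$ be the rows of $Y$. Choose a permutation $\pi$ such that entry $\pi(i)$ of $y_i$ is nonzero for every $i$. Counting the nonzero entries of $E'$ and using Lemma 7(ii), we obtain
$$2M=\sum_i\operatorname{wt}(y_i)\ge\sum_i\deg\pi(i)=2M.$$
Thus each $y_i$ has one nonzero entry, which must be $\pm1$. After a relabeling and a gauge transformation, $E'=E$ and $x'=x$. The two digraphs can now differ only in the directions of their edges.

*Step 4: directions.* Row $v$ of the Laplacian of $\mathcal G'$ is a relation of the form in Lemma 6(ii). It is therefore zero or $L_v$. Both digraphs have $M$ edges, so it equals $L_v$ for every $v$. ∎

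**Remark 2.** The order $\log N$ is the natural limit, because of agents with one incoming edge. Suppose that $u\to v$ is the only edge entering $v$, that $v\to w$ is an edge with $w\ne u$ not adjacent to $u$, and that $u$ has in-degree other than one. Replace $v\to w$ by $u\to w$, with sign $a_{wv}a_{vu}$. The equilibrium and the list are unchanged. The new digraph is not equivalent to the old one, since fewer edges leave nodes of in-degree one. For $1\le d\le(1-\epsilon)\log N$, the expected number of such triples grows as a power of $N$.

**Theorem 2.** Let Assumption 1 hold with one leader, whose state is a fixed nonzero rational number. There is a deterministic algorithm that takes $N$ and the exact residual list, runs in time $N^{O(\log N/\log d)}$, and w.h.p. returns the following, up to equivalence:

(i) the endpoints and sign of every edge, and the limit state of every agent;

(ii) if $d\le\sqrt N/2$, also the direction of every edge, and hence $\mathcal G$.

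For fixed $\epsilon>0$ and $d\ge N^\epsilon$, the running time is polynomial.

*Proof.* We again assume the hypotheses of Lemma 6. Choose the column signs of $E$ so that $e=E^\top x$ is the given list. By Cramer's rule, its entries have $O(N\log N)$ bits. The algorithm can estimate $d$ by $M/N$.

**(i)** By Lemma 1(ii), every ball in $\mathcal G$ reaches $\delta N$ followers within $O(\log N/\log d)$ steps. By Lemma 1(iii), it contains more than $N/2$ nodes one step later. So the diameter is $O(\log N/\log d)$.

Enumerate the integer vectors $f$ with $|f|_1\le C\log N/\log d$ and $f^\top e=0$, for a large constant $C$. They lie in $\ker E$ by Lemma 6(i), and they span it by Lemma 8. We can therefore compute the orthogonal projector onto $(\ker E)^\perp$, which is $T=E^\top(EE^\top)^{-1}E$. By (1) and Lemma 1(i), (v),
$$T_{kl}=\sum_v\frac{E_{vk}E_{vl}}{\deg v}+o(1/d).$$
The two edges of a digon have equal columns up to sign, so the sum has no cancellation. Consequently, edges $k$ and $l$ share an endpoint $v$ exactly when $|T_{kl}|>N/(4M)$. In that case $T_{kl}$ has the sign of $E_{vk}E_{vl}$.

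Any seven pairwise intersecting edges have a common endpoint. The edges that meet all seven are exactly the edges at that node. Enumerating such sets gives the rows of $E$, up to order and sign. Solving $E^\top x=e$ then gives $x$.

**(ii)** The leader is the node of smallest degree. For each follower $v$, compute a basis of the lattice of relations supported on $v$ and its neighbors. This lattice has rank at most $3d$ and contains $L_v$, with $|L_v|\le2d$. Apply (T4) with $\eta=\gamma/10$. The output is a nonzero relation of norm at most $\exp(\gamma d/2)$. By Lemma 6(iii), it is a multiple of $L_v$, so its support identifies the edges entering $v$. ∎

## VI. Numerical Example

The theorems are asymptotic, but a small example shows the two kinds of relations they separate. Let agent $1$ be a root with state $20$, and let the followers have the following incoming edges.

| Agent | In-neighbors (sign) | Limit state | Limit edge states $x_v-a_{vu}x_u$ |
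|---|---|---|---|
| 2 | 1 (+), 3 (+), 4 (−) | 8 | −12, 7, 5 |
| 3 | 1 (+), 4 (+), 5 (−) | 1 | −19, 4, 15 |
| 4 | 1 (−), 5 (+) | −3 | 17, −17 |
| 5 | 1 (+), 2 (+) | 14 | −6, 6 |

The residual list is $\{4,5,6,6,7,12,15,17,17,19\}$. If all signs were positive, it would consist of zeros.

The identity $19=12+7$ comes from the balanced triangle on agents $1,2,3$. The identity $12=7+5$ is the equilibrium equation of agent $2$. At this size, the two look alike. In a large random digraph, Lemma 6(i) shows that every identity with $o(d)$ terms comes from $\ker E$. These short identities reveal the edges and signs, and the longer equilibrium equations then reveal the directions.

## VII. Conclusion

We showed that the disagreement left by the signed agreement protocol encodes the network. For random unweighted signed digraphs with $d/\log N\to\infty$ and root leaders with rationally independent states, one unlabeled list of limit edge magnitudes determines the digraph among those with at most $N$ nodes, up to equivalence. With one rational leader state and $N^\epsilon\le d\le\sqrt N/2$, it can be decoded in polynomial time.

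The results require exact data and unit weights, and we do not claim robustness to noise. Open problems include the number of digits needed, the exact threshold near $d=\log N$, and efficient recovery of the directions in denser networks.

## References

[1] P. Sekercioglu, A. Fontan, and D. V. Dimarogonas, "Edge-based synchronization over signed digraphs with multiple leaders," arXiv:2602.19933, 2026.

[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] D. Meng, M. Du, and Y. Jia, "Interval bipartite consensus of networked agents associated with signed digraphs," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] D. Zelazo and M. Mesbahi, "Edge agreement: Graph-theoretic performance bounds and passivity analysis," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] P. Sekercioglu, N. Wang, A. Fontan, and D. V. Dimarogonas, "Topology identification of dynamical signed graphs," arXiv:2604.09079, 2026.

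[6] M. A. Razaq, P. Sekercioglu, A. Fontan, D. V. Dimarogonas, and C. Altafini, "Topology identification of directed signed networks via repelling Laplacians," arXiv:2611.06327, 2026.

[7] H.-T. Wai, A. Scaglione, and A. Leshem, "Active sensing of social networks," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, 2016.

[8] S. J. Gortler, L. Theran, and D. P. Thurston, "Generic unlabeled global rigidity," *Forum Math. Sigma*, vol. 7, 2019.

[9] R. Connelly, S. J. Gortler, and L. Theran, "Reconstruction in one dimension from unlabeled Euclidean lengths," arXiv:2007.06550.

[10] H. H. Nguyen and M. M. Wood, "Random integral matrices: Universality of surjectivity and the cokernel," *Invent. Math.*, vol. 228, 2022; arXiv:1806.00596.

[11] H. H. Nguyen and E. Paquette, "Surjectivity of near-square random matrices," *Combin. Probab. Comput.*, vol. 29, 2020.

[12] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

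[13] T. Tao and V. Vu, "On the singularity probability of random Bernoulli matrices," *J. Amer. Math. Soc.*, vol. 20, 2007.

[14] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[15] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *J. ACM*, vol. 32, 1985.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] C. P. Schnorr, "A hierarchy of polynomial time lattice basis reduction algorithms," *Theoret. Comput. Sci.*, vol. 53, 1987.

[18] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.
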